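# Curvature Bounds the Mean Field of Riemannian Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Global convergence results for Riemannian stochastic approximation (SA) assume a Lyapunov function with a Lipschitz gradient. To allow retractions or unbounded Markovian noise, they also assume a bounded mean field. This paper shows that curvature makes the second assumption a consequence of the first. First, on a complete manifold with sectional curvature at most $-\kappa^2$, every geodesically $L$-Lipschitz vector field has norm at most $\{\sqrt3+\log(2+\sqrt3)\}L/\kappa$, and at most $L/\kappa$ if it is monotone. Both constants are optimal in every dimension, and they are also the optimal constants of an analogous inequality on every non-flat symmetric Hadamard manifold. Second, on a homogeneous manifold, the boundedness assumption can be dropped if and only if the manifold does not split off a line. Third, the rate $n^{-1/2}$ then requires $2$ noise moments for regular first-order retractions and $9/4$ for regular second-order ones, in place of $4$ and $6$. These numbers are sharp for constant stepsizes. Applications are given to principal component analysis, robust barycenters and positive-definite matrices.

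## 1 Introduction

Let $h$ be a vector field on a Riemannian manifold $\Theta$, accessible only through noisy evaluations $H_\theta(x)$. To find a zero of this *mean field*, a Riemannian SA scheme iterates
$$
\theta_{n+1}=\mathrm{Ret}_{\theta_n}\big\{\eta_{n+1}\big(H_{\theta_n}(X_{n+1})+b_{\theta_n}(X_{n+1})\big)\big\}. \tag{1}
$$
Here $(X_n)$ is the data, $(\eta_n)$ are positive stepsizes, $b$ is a bias, and $\mathrm{Ret}$ is the exponential map or a retraction.

Durmus, Jiménez, Moulines, Said and Wai [1] analyze (1) without confining the iterates to a compact set. Their basic hypothesis is a Lyapunov function whose gradient is Lipschitz along geodesics, from which they deduce that $h$ grows at most linearly. For unbounded Markovian noise, and for retractions on homogeneous manifolds, they add the hypothesis that $h$ is bounded. In Euclidean space this excludes least squares. Yet both of their examples satisfy it, including the noncompact one, where a Huber-like loss replaces the squared distance. We ask whether this is an accident: *on a curved manifold, can a mean field satisfying the basic hypothesis be unbounded at all, and if not, how large can it be?*

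Boundedness is treated as a separate issue in other work as well. Bonnabel [2] assumes bounded iterates or rescales the steps. Karimi et al. [3] assume that their fields are both Lipschitz and bounded. Said [4, Proposition 5.2] handles a class of retractions under third moments and a bounded gradient.

Some tension between smoothness and negative curvature is known. The squared distance has no globally Lipschitz gradient [5], and the condition number of a strongly convex function on a hyperbolic ball grows with the radius [6, 7]. The closest result that we know is due to Criscitiello and Boumal [8, Proposition 13]. On hyperbolic space of curvature $-1$, a convex function with $L$-Lipschitz gradient exceeds its minimum by at most $4Lr\tanh r$ at distance $r$ from a minimizer. The principle that holonomy obstructs almost parallel fields is classical; see [9] for a spectral version. Applied to one triangle, it already gives a crude bound on hyperbolic space. It does not directly give a bound in variable curvature, where the holonomy of a given loop may be trivial.

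We obtain the following results.

- We prove a sharp pointwise bound for Lipschitz vector fields under a negative upper bound on the curvature (Theorem 2). It needs no convexity, no gradient structure and no lower curvature bound. A sharp version holds on symmetric spaces of any rank (Theorem 3).
- We characterize the homogeneous manifolds on which the boundedness hypothesis of [1] is redundant, and show that it cannot be removed on any other (Theorems 4 and 10).
- We derive convergence bounds for (1) with no upper limit on the stepsizes, under martingale or Markovian noise with $p>1$ moments (Theorem 8). A lower bound identifies how many moments each class of retractions needs (Proposition 9).

**Notations.** We write $\rho$ for the distance, $\nabla$ for the Levi-Civita connection, $\mathrm{Rm}$ for the curvature tensor, $\ell(\gamma)$ for length and $\mathrm T^\gamma_{01}$ for parallel transport. Linear maps carry the operator norm. A vector field $Y$ is *$L$-Lipschitz*, with $L>0$, if
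$$
\|Y(\gamma(1))-\mathrm T^\gamma_{01}Y(\gamma(0))\|\le L\,\ell(\gamma)
$$
for every geodesic $\gamma$ on $[0,1]$. It is *monotone* if $t\mapsto\langle Y(\gamma(t)),\dot\gamma(t)\rangle$ is nondecreasing along every geodesic, as is the case for the gradient of a convex function. We say that $\Theta$ *splits off a line* if it is isometric to a product $\mathbb R\times\Theta'$. Finally,
$$
r_*=\log(2+\sqrt3),\qquad c_*=\min_{r>0}\{r+\coth(r/2)\}=r_*+\sqrt3=3.049\ldots,
$$
the minimum being attained at $r_*$.

## 2 Lipschitz Mean Fields on Curved Manifolds

We keep the labels of [1] for the following four assumptions.

**A1.** $\Theta$ is connected and complete.

**A2.** There are a $C^1$ function $V:\Theta\to(0,\infty)$ with $L$-Lipschitz gradient and constants $c_1,\bar c>0$, $c_2\ge0$ such that
$$
c_1\|h\|^2\le c_2-\langle\operatorname{grad}V,h\rangle,\qquad \|\operatorname{grad}V\|\le\bar c\,\|h\|.
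$$

**A3.** $\|b_\theta(x)\|\le b_\infty$ for all $\theta$ and $x$.

**A4.** $\|h(\theta)\|\le h_\infty$ for all $\theta$.

Our aim is to deduce A4 from A2. If a Lipschitz field is large at a point, its direction is almost parallel on a ball around that point. The next statement, which contains the main idea, says how nearly parallel a direction can be.

**Proposition 1.** *Let $\Theta$ be a Hadamard manifold of dimension $d\ge2$ with $\sec\le-1$. Let $N$ be a smooth unit vector field on a neighborhood of a closed ball of radius $R$, with boundary sphere $S$. Then $\max_S\|\nabla N\|\ge\tanh(R/2)$.*

*Proof.* Let $o$ be the center and $\nu$ the outward unit normal. The Hessian and metric comparison theorems [10, Chapter 11] give two facts:

- $\langle\nabla_w\nu,w\rangle\ge\coth R\,\|w\|^2$ for $w$ tangent to $S$;
- the diffeomorphism $\Pi=\mathrm{Exp}_o^{-1}/R$ from $S$ to the unit sphere of $T_o\Theta$ multiplies lengths by at most $1/\sinh R$.

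Suppose that $\varepsilon=\max_S\|\nabla N\|<\tanh(R/2)$. Since $\tanh(R/2)=\coth R-1/\sinh R$, we have
$$
a:=\coth R-\varepsilon>1/\sinh R .
$$

*Case $d\ge3$.* On $S$, put $F=\langle N,\nu\rangle$ and $Z=N-F\nu$. The field $Z$ is tangent to $S$, and $\|Z\|=\|\nu-FN\|=\sqrt{1-F^2}$. As $\nabla_ZN\perp N$ and $\nabla_Z\nu\perp\nu$,
$$
dF(Z)=\langle\nabla_ZN,\nu-FN\rangle+\langle Z,\nabla_Z\nu\rangle\ge a\|Z\|^2 .
$$
Along a nonconstant integral curve $c$ of $Z$, this reads $(\arcsin F\circ c)'\ge a\|\dot c\|$. Hence $c$ has length at most $\pi/a$ and converges to a zero of $Z$. Since $F$ increases along $c$, we have $F=1$ at the limit.

At any zero of $Z$ we have $F=\pm1$, and for $w$ tangent to $S$,
$$
F\langle\nabla_wZ,w\rangle=F\langle\nabla_wN,w\rangle-\langle\nabla_w\nu,w\rangle\le-a\|w\|^2 .
$$
So the zeros are nondegenerate, hence finite in number, and those with $F=1$ are asymptotically stable. The basins of the latter are open and partition $S\setminus\{F=-1\}$. This set is connected, being a sphere of dimension at least two with finitely many points removed. There is therefore exactly one point $z$ with $F(z)=1$.

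Every point of the dense set $S\setminus\{F=-1\}$ is thus joined to $z$ by a curve in $S$ of length at most $\pi/a$. Applying $\Pi$, a dense subset of the unit sphere lies within spherical distance $\pi/(a\sinh R)<\pi$ of $\Pi(z)$. This is impossible.

*Case $d=2$.* Let $J$ be rotation by $\pi/2$. Parametrize $S$ by arclength with tangent $J\nu$, and write $\nu=\cos\alpha\,N+\sin\alpha\,JN$. Then
$$
\alpha'=\langle\nabla_{J\nu}\nu,J\nu\rangle-\langle\nabla_{J\nu}N,JN\rangle\ge a .
$$
The increment of $\alpha$ around the concentric circle of radius $r\le R$ lies in $2\pi\mathbb Z$, is continuous in $r$, and equals $2\pi$ for small $r$. Thus $2\pi\ge a\,\ell(S)\ge2\pi a\sinh R>2\pi$, a contradiction. ∎

Applying Proposition 1 to $Y/\|Y\|$ and optimizing the radius gives the first part of our main result.

**Theorem 2.** *Assume A1, $\dim\Theta\ge2$ and $\sec\le-\kappa^2<0$. Let $Y$ be an $L$-Lipschitz vector field.*

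*(a) $\|Y\|\le c_*L/\kappa$ everywhere. If $\Theta$ is simply connected, this bound holds at $o$ as soon as $Y$ is $L$-Lipschitz on the open ball with center $o$ and radius $r_*/\kappa$.*

*(b) If $Y$ is monotone, then $\|Y\|\le L/\kappa$ everywhere.*

*On hyperbolic space of any dimension $d\ge2$, neither constant can be lowered.*

*Proof.* See Appendix A.1. ∎

In the setting of [8, Proposition 13], part (b) bounds the optimality gap by $Lr$. Part (a) bounds it by $c_*Lr$ without convexity.

A Ricci bound cannot replace the sectional bound. The metric $ds^2+e^{2\varepsilon s}dx^2+e^{2s/\varepsilon}dy^2$ on $\mathbb R^3$ has Ricci eigenvalues $-(\varepsilon^2+\varepsilon^{-2})$, $-(1+\varepsilon^2)$ and $-(1+\varepsilon^{-2})$. These are all below $-1$, while the unit field $e^{-\varepsilon s}\partial_x$ is $\varepsilon$-Lipschitz.

Symmetric spaces of higher rank contain flat planes, so Theorem 2 does not apply to them. There we measure a tangent vector by
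$$
[v]=\|\mathrm{Rm}(\cdot,v)v\|^{1/2}.
$$
On hyperbolic space of curvature $-\kappa^2$, $[v]=\kappa\|v\|$. On a symmetric Hadamard manifold, $[\cdot]$ is a seminorm that vanishes exactly along the Euclidean factor.

**Theorem 3.** *Let $\Theta$ be a non-flat symmetric Hadamard manifold, and let $Y$ be $L$-Lipschitz. Then $[Y]\le c_*L$, and $[Y]\le L$ if $Y$ is monotone. On every such manifold both constants are optimal, and the first is attained by a compactly supported field.*

*Proof.* See Appendix A.2. ∎

The quantity relevant to A2 is
$$
\Lambda(\Theta)=\sup\{\|\operatorname{grad}V(\theta)\|:\ \theta\in\Theta,\ \operatorname{grad}V\text{ is }1\text{-Lipschitz}\}.
$$
Theorem 2 gives $\Lambda(\Theta)\le c_*/\kappa$. We do not determine the best constant for gradients of nonconvex functions. In curvature $-1$ we only know that
$$
2.295\ldots=\sqrt2+\log(1+\sqrt2)\le\Lambda(\mathbb H^d)\le c_* .
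$$
For the lower bound, let $t$ be the signed distance to a totally geodesic hyperplane. Take $V=\psi(t)$ with $\psi'(t)=(c-|t|)_+$, where $c=\min_{t>0}(t+\coth t)=\sqrt2+\log(1+\sqrt2)$. The Hessian eigenvalues $\psi''$ and $\psi'\tanh t$ then lie in $[-1,1]$.

The next theorem makes no assumption on the sign of the curvature. It covers homogeneous manifolds, compact manifolds and their universal covers.

**Theorem 4.** *Assume A1, and that the images of some compact set under the isometries of $\Theta$ cover $\Theta$. Write $\Theta=\mathbb R^k\times\Theta'$, where $\Theta'$ does not split off a line. There is $C<\infty$ such that the $\Theta'$-component of every $L$-Lipschitz gradient has norm at most $CL$. Moreover, $\Lambda(\Theta)<\infty$ if and only if $k=0$.*

*Proof.* See Appendix A.3. ∎

**Corollary 5.** *If $\Lambda=\Lambda(\Theta)<\infty$, then A2 implies A4 with $h_\infty=\Lambda L/c_1+\sqrt{c_2/c_1}$.*

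*Proof.* Solve the quadratic inequality $c_1\|h\|^2\le c_2+\Lambda L\|h\|$. ∎

## 3 Geodesic and Retraction SA Schemes

### 3.1 Growth of Retractions and a Descent Lemma

A retraction is a smooth map $\mathrm{Ret}:T\Theta\to\Theta$ with $\mathrm{Ret}_\theta(0)=\theta$ and $D\mathrm{Ret}_\theta(0)=\mathrm{Id}$. In [1], retractions are controlled through $\Phi_\theta=\mathrm{Exp}_\theta^{-1}\circ\mathrm{Ret}_\theta$ and the following conditions, where $t$ ranges over $[0,1]$.

**R1.** $\Theta$ is homogeneous, $\mathrm{Ret}$ commutes with isometries, and $\mathrm{Ret}_\theta$ avoids the cut locus of $\theta$.

**R2** (regular first-order). $\|D^2\Phi_\theta(tu)[u,u]\|\le C\|u\|^2$.

**R3** (regular second-order). $D^2\Phi_\theta(0)=0$ and $\|D^3\Phi_\theta(tu)[u,u,u]\|\le C\|u\|^3$.

We need only a growth condition, indexed by $q\in[1,\infty]$.

**Q$(q)$.** There is $\mathscr L<\infty$ such that $\rho(\mathrm{Ret}_\theta u,\mathrm{Exp}_\theta u)$ is at most $\mathscr L\|u\|^2$ for $\|u\|\le1$, and at most $\mathscr L\|u\|^q$ for $\|u\|>1$. The second requirement is void if $q=\infty$.

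**Lemma 6.** *R1 implies Q$(\infty)$. Under R1, R2 implies Q$(2)$ and R3 implies Q$(3)$. The exponential map satisfies Q$(1)$, as does every retraction of a compact manifold.*

*Proof.* The maps $\mathrm{Ret}_\theta$ and $\mathrm{Exp}_\theta$ agree to first order at $0$. This gives the bound for $\|u\|\le1$ locally uniformly in $\theta$, and equivariance or compactness makes it uniform. For $\|u\|>1$, bound the distance by $\|\Phi_\theta(u)\|+\|u\|$ and apply Taylor's formula to $t\mapsto\Phi_\theta(tu)$. In the compact case, bound it by the diameter. ∎

When $\Lambda(\Theta)$ is finite, a long geodesic step has a linear cost instead of a quadratic one. Put $\omega(s)=\min(s,s^2)$. Put $\chi(s)=0$ for $s\le1$ and $\chi(s)=s^q$ for $s>1$, with $s^\infty=\infty$.

**Lemma 7.** *Assume A1, A2, Q$(q)$ and $\Lambda=\Lambda(\Theta)<\infty$. There is $C=C(\Lambda,L,\mathscr L)$ such that, for $u\in T_\theta\Theta$ and $s\ge\|u\|$,*
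$$
|V(\mathrm{Ret}_\theta u)-V(\theta)-\langle\operatorname{grad}V(\theta),u\rangle|\le C\{\omega(s)+\chi(s)\},
$$
*and $\rho(\theta,\mathrm{Ret}_\theta u)\wedge1\le C(s\wedge1)$.*

*Proof.* With $\mathrm{Exp}$ in place of $\mathrm{Ret}$, the first left-hand side is at most $\int_0^1\min(Lts,2\Lambda L)\,s\,dt\le C\omega(s)$. Since $V$ is $\Lambda L$-Lipschitz, Q$(q)$ accounts for the difference. The second claim follows from $\rho(\theta,\mathrm{Ret}_\theta u)\le(1+\mathscr L)s$ for $s\le1$. ∎

### 3.2 Convergence Analysis

Let $e_\theta(x)=H_\theta(x)-h(\theta)$. All maps are measurable, $(X_k)$ is adapted to a filtration $(\mathcal F_k)$, and $\theta_0$ is $\mathcal F_0$-measurable. For $p>1$ we consider two settings.

**MD$(p)$** (martingale setting). For all $k$, $\mathbb E[e_{\theta_k}(X_{k+1})\mid\mathcal F_k]=0$ and $\mathbb E\|e_{\theta_k}(X_{k+1})\|^p\le m$.

**MA$(p)$** (Markovian setting). The stepsizes are nonincreasing. For $k\ge1$, the law of $X_{k+1}$ given $\mathcal F_k$ is $P_{\theta_k}(X_k,\cdot)$. There are a function $W\ge1$ and a solution $\hat e$ of the Poisson equation $\hat e_\theta-P_\theta\hat e_\theta=e_\theta$ such that:

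- $\|e_\theta(x)\|\le W(x)$ and $\|\hat e_\theta(x)\|\le W(x)$;
- the field $\theta\mapsto P_\theta\hat e_\theta(x)$ is $W(x)$-Lipschitz;
- $\mathbb E\,W(X_k)^p\le m$ for all $k\ge1$.

The retraction theorems of [1] require $p=4$ under R2 and $p=6$ under R3 in the martingale setting, and $p=6$ in the Markovian setting.

Let $\Gamma_n^{(a)}=\sum_{k=1}^n\eta_k^a$ and $\Gamma_n=\Gamma_n^{(1)}$. As in [1], the output is $\theta_{I_n}$, where $I_n$ is independent of the process and $\mathbb P(I_n=k)=\eta_{k+1}/\Gamma_{n+1}$ for $0\le k\le n$.

**Theorem 8.** *Assume A1–A3, $\Lambda(\Theta)<\infty$, Q$(q)$, and either MD$(p)$ or MA$(p)$. Then, for every $n$,*
$$
\mathbb E\|h(\theta_{I_n})\|^2\le C\left\{\frac{\mathbb EV(\theta_0)+\eta_1+\Gamma_{n+1}^{(p\wedge2)}}{\Gamma_{n+1}}+\frac{\Gamma_{n+1}^{(p)}}{(\Gamma_{n+1})^{\min(p/q,\,1)}}\right\}+\Big(\frac{\bar c\,b_\infty}{c_1}\Big)^2+\frac{2c_2}{c_1}.
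$$
*The constant $C$ depends only on $\Lambda(\Theta),L,c_1,c_2,b_\infty,\mathscr L,m$ and $p$.*

*Proof.* See Appendix B.1. ∎

To read off rates, let $b_\infty=c_2=0$ and $\mathbb EV(\theta_0)<\infty$, and define
$$
\beta=\frac{p-1}{p+(1-p/q)_+},\qquad \bar\beta=\min(\beta,1/2).
$$
The constant stepsize $(n+1)^{\bar\beta-1}$ gives the rate $O(n^{-\bar\beta})$. This is $O(n^{-1/2})$ exactly when
$$
p\ge p_*(q):=\max\Big\{2,\frac{3}{1+1/q}\Big\}.
$$
Thus $2$ moments suffice under R2, $9/4$ suffice under R3, and $3$ suffice for every retraction satisfying R1. The horizon-free stepsizes $\eta_k=a/\sqrt k$ give $O(\log n/\sqrt n)$ for every $a>0$, provided that $p\ge\max(2,q)$.

For $q=1$ and $p\le2$, the exponent is $(p-1)/p$. Fatkhullin, Hübler and Lan [11] obtained this exponent for Euclidean stochastic gradient descent under Hölder smoothness, a property which curvature supplies here. The next result shows that the dependence on $q$ is real.

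**Proposition 9.** *Let $\Theta=\mathbb H^d$, $p>1$ and $1\le q<\infty$. Take $V=\sqrt{1+\rho(o,\cdot)^2}$, $h=-\operatorname{grad}V$, $b=0$, $\rho(o,\theta_0)=1$ and*
$$
\mathrm{Ret}_\theta(u)=\mathrm{Exp}_\theta\big\{(1+\|u\|^2)^{(q-1)/2}u\big\}.
$$
*This retraction satisfies R1 and Q$(q)$, as well as R2 if $q\le2$ and R3 if $q\le3$. There is $c>0$ such that, for every $n\ge1$ and every constant stepsize $\eta\in(0,1]$, some i.i.d. noise satisfying MD$(p)$ with $m=1$ gives*
$$
\mathbb E\|h(\theta_{I_n})\|^2\ge c\,(n+1)^{-\beta}.
$$

*Proof.* See Appendix B.2. ∎

Hence $p_*(q)$ cannot be lowered. Letting $q\to\infty$ gives the same conclusion for $p_*(\infty)=3$. This lower bound concerns scheme (1) with constant stepsizes, and does not cover modifications such as clipping.

We can now settle the status of A4 in the homogeneous setting of [1].

**Theorem 10.** *For a connected homogeneous manifold $\Theta$, the following are equivalent.*

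*(a) $\Theta$ does not split off a line.*

*(b) Every mean field satisfying A2 satisfies A4.*

*(c) $\mathbb E\|h(\theta_{I_n})\|^2\to0$ whenever A2 holds with $c_2=0$, R1–R3 and MD$(2)$ hold, $b=0$, $\theta_0$ is deterministic, and $\eta_k=a/\sqrt k$ with $a>0$.*

*If (a) fails, then (c) fails for every $a>0$, even without noise.*

*Proof.* See Appendix B.3. ∎

## 4 Applications

### 4.1 Principal Component Analysis

On the Grassmann manifold, let $f([B])=-\operatorname{Tr}(B^\top\mathbf AB)/2$ and $H_{[B]}(x)=(\mathrm I-BB^\top)xx^\top B$. The two recursions studied in [1] use $\mathrm{Exp}$ and the retraction $\mathrm{Ret}_{[B]}(D)=\mathrm{Span}(B+D)$, and are analyzed there under twelve moments of the data. The manifold is compact, so the gain here comes from Theorem 8 alone.

**Proposition 11.** *Let $1<p\le2$, and assume one of the following.*

*(a) The data are i.i.d. with law $\mu$, and $\mathbb E\|X_1\|^{2p}<\infty$.*

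*(b) The data form an irreducible aperiodic Markov chain with kernel $P$ and invariant law $\mu$. There are a finite function $w\ge1+\|\cdot\|^{2p}$, a small set $\mathsf C$ and constants $\lambda\in(0,1)$, $b_w<\infty$ with $Pw\le\lambda w+b_w\mathbf 1_{\mathsf C}$ and $\mathbb Ew(X_1)<\infty$.*

*Let $\mathbf A=\int xx^\top d\mu(x)$. With stepsize $(n+1)^{-1/p}$, both recursions satisfy $\mathbb E\|\operatorname{grad}f(\theta_{I_n})\|^2=O(n^{-(p-1)/p})$.*

*Proof.* See Appendix C.1. ∎

In particular, four moments of the data give the rate $n^{-1/2}$.

### 4.2 Robust Barycenters

The barycenter scheme of [1] is built on the loss
$$
\rho_{\mathrm H}(\theta,x)=\delta^2\big\{\sqrt{1+\rho(\theta,x)^2/\delta^2}-1\big\},
$$
which limits the influence of outliers. Theorem 2 shows that some such choice is forced. If $\sec\le-\kappa^2$, then under any loss with $L$-Lipschitz gradient, one observation moves the geodesic scheme by at most $c_*L\eta_{n+1}/\kappa$, however remote it is. Among convex losses, $\rho_{\mathrm H}$ turns out to be extremal.

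**Proposition 12.** *Let $\Theta$ be a Hadamard manifold with $\sec\ge-\kappa^2$. The function $\rho_{\mathrm H}(\cdot,x)$ is convex, and its gradient is $\max(1,\kappa\delta)$-Lipschitz. This gradient is radial, and its norm increases to $\delta$ along every ray from $x$.*

*Proof.* See Appendix C.2. ∎

The Lipschitz constant given in [1] is $1+\kappa\delta$. With the smaller value, $\rho_{\mathrm H}$ gives $\sup\|Y\|=L/\kappa$ in Theorem 2(b) on hyperbolic space, for every $\delta\ge1/\kappa$.

### 4.3 Positive-Definite Matrices

Equip $\mathrm S_d^{++}$, $d\ge2$, with the affine-invariant metric $\|U\|_P^2=\operatorname{Tr}\{(P^{-1}U)^2\}$.

**Corollary 13.** *If $Y$ is $L$-Lipschitz on $\mathrm S_d^{++}$, then for every $P$ the eigenvalues of $P^{-1}Y(P)$ lie in an interval of length $2c_*L$. If $Y$ is monotone, they lie in an interval of length $2L$. Both lengths are optimal for every $d$.*

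*Proof.* At the identity, $\mathrm{Rm}(Z,U)U=-\frac14[U,[U,Z]]$. By invariance, $[U]$ at $P$ is half the difference between the extreme eigenvalues of $P^{-1}U$. Apply Theorem 3. ∎

The only component of a Lipschitz mean field that can be unbounded is therefore the scalar one, which changes $\det P$.

## Appendix A. Proofs of Section 2

### A.1 Proof of Theorem 2

The Lipschitz and monotonicity properties lift to the universal cover, so we may assume that $\Theta$ is a Hadamard manifold. Rescaling the metric and the field, we may take $\kappa=L=1$.

**(a)** Fix $o\in\Theta$ and $R<r_*$, and put $M=\|Y(o)\|$. It suffices to show that $M\le R+\coth(R/2)$ and let $R\uparrow r_*$. We may assume $M>R$. On the closed ball $B$ with center $o$ and radius $R$, we have $\|Y\|\ge M-R$.

We first smooth $Y$. In normal coordinates at $o$ its components are locally Lipschitz. So, almost everywhere, $\nabla Y=\partial Y+\Upsilon Y$ exists and has norm at most $1$, where $\Upsilon$ collects the Christoffel symbols. Let $Y_j=Y*\varphi_j$ for standard mollifiers $\varphi_j$. Then $Y_j\to Y$ uniformly near $B$, and
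$$
\nabla Y_j=(\nabla Y)*\varphi_j+\{\Upsilon Y_j-(\Upsilon Y)*\varphi_j\}.
$$
The term in braces tends to $0$ uniformly on $B$. The metric coefficients are uniformly continuous near $B$, so $\limsup_j\sup_B\|\nabla Y_j\|\le1$.

For large $j$, the unit field $N_j=Y_j/\|Y_j\|$ is smooth near $B$, and $\|\nabla N_j\|\le\|\nabla Y_j\|/\|Y_j\|$. Applying Proposition 1 and letting $j\to\infty$ gives $\tanh(R/2)\le1/(M-R)$, as required.

**(b)** By (a), $M=\sup\|Y\|$ is finite. Assume $M>0$, and fix $s>0$ and $\varepsilon\in(0,M)$. Choose $o$ with $\|Y(o)\|>M-\varepsilon$, and let $r=\rho(o,\cdot)$ and $\nu=\operatorname{grad}r$.

The unit vectors $w$ with $\langle Y(o),w\rangle>M-\varepsilon$ form a nonempty open spherical cap $\mathcal U$. At any point $\mathrm{Exp}_o(Rw)$ with $w\in\mathcal U$ and $R>0$, monotonicity gives $\langle Y,\nu\rangle>M-\varepsilon$. At such points,
$$
\|Y-M\nu\|^2\le2M\varepsilon. \tag{2}
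$$
The set $\mathrm{Exp}_o(R\,\mathcal U)$ is connected, and its diameter tends to infinity with $R$. For large $R$ it therefore contains the endpoints of a unit-speed geodesic $c:[0,s]\to\Theta$.

By Hessian comparison, $\phi=\cosh(r\circ c)$ satisfies $\phi''\ge\phi$. The maximum principle gives
$$
\phi(t)\le\cosh R\,\frac{\cosh(t-s/2)}{\cosh(s/2)},
$$
with equality at both endpoints. Comparing derivatives there,
$$
\langle\nu,\dot c(s)\rangle-\langle\nu,\dot c(0)\rangle\ge2\coth R\,\tanh(s/2)\ge2\tanh(s/2).
$$
The Lipschitz property and (2) now yield
$$
s\ge\langle Y,\dot c(s)\rangle-\langle Y,\dot c(0)\rangle\ge2M\tanh(s/2)-2\sqrt{2M\varepsilon}.
$$
Letting $\varepsilon\to0$ and then $s\to0$ gives $M\le1$.

Optimality is a special case of the constructions in Appendix A.2. ∎

### A.2 Proof of Theorem 3

We use the following standard facts [12, Chapters IV–VI]. Fix $o\in\Theta$, and let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition of the Lie algebra of the transvection group. Here $\mathfrak p=T_o\Theta$, and any Euclidean factor is the center of $\mathfrak g$.

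- The metric extends to an inner product on $\mathfrak g$ for which $\operatorname{ad}v$ is self-adjoint for all $v\in\mathfrak p$.
- The tensor $\mathrm{Rm}$ is parallel, and $\mathrm{Rm}(u,w)v=-[[u,w],v]$ at $o$.
- Every $v\in\mathfrak p$ lies in a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and all such subspaces are conjugate. Viewing the restricted roots $\alpha$ as vectors of $\mathfrak a$, we have $[v]=\|\operatorname{ad}v\|=\max_\alpha\langle\alpha,v\rangle$.
- Every root $\alpha$ is tangent at $o$ to a complete totally geodesic surface $\Sigma_\alpha$ of curvature $-\|\alpha\|^2$, given by the associated $\mathfrak{sl}_2$-triple.

*Upper bounds.* Take $v=Y(o)$, a subspace $\mathfrak a\ni v$ and a root $\alpha$. Parallel transport along $\Sigma_\alpha$ preserves its tangent and normal bundles. The tangential part of $Y$ is therefore an $L$-Lipschitz field on $\Sigma_\alpha$, and it is monotone if $Y$ is. Its norm at $o$ is at least $\langle\alpha,v\rangle/\|\alpha\|$. Theorem 2 with $\kappa=\|\alpha\|$ gives $\langle\alpha,v\rangle\le c_*L$, or $\langle\alpha,v\rangle\le L$ in the monotone case.

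*Optimality of $c_*$.* Rescale so that the longest root $v$ has length $1$. Then $[v]=1$, and $\|\operatorname{ad}w\|\le\|w\|$ for all $w\in\mathfrak p$. Extend $v$ to a smooth unit field $U$ by parallel transport along the rays from $o$.

Fix a unit-speed ray $\gamma(t)=\mathrm{Exp}_o(tw)$, and identify its tangent spaces with $\mathfrak p$ by parallel transport. For $z\perp w$, let $J$ be the Jacobi field with $J(0)=0$ and $J(r)=z$. Commuting covariant derivatives in the corresponding family of rays gives, at $\gamma(r)$,
$$
\nabla_zU=\int_0^r\mathrm{Rm}(w,J(t))v\,dt=-[[w,\bar J],v],\qquad \bar J=\int_0^rJ(t)\,dt .
$$
Take an orthonormal eigenbasis of $(\operatorname{ad}w)^2$ on $\mathfrak p$, with eigenvalues $\lambda_i^2$, $0\le\lambda_i\le1$. In this basis $J_i(t)=z_i\sinh(\lambda_it)/\sinh(\lambda_ir)$, read as $z_it/r$ if $\lambda_i=0$. Thus $\lambda_i\bar J_i=z_i\tanh(\lambda_ir/2)$, and
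$$
\|\nabla_zU\|^2\le\|[w,\bar J]\|^2=\sum_i\lambda_i^2\bar J_i^2\le\tanh^2(r/2)\,\|z\|^2 .
$$

Let $Y=(c_*-r)_+U$, where $r=\rho(o,\cdot)$. For $0<r<c_*$ and $a\in\mathbb R$,
$$
\nabla_{aw+z}Y=-aU+(c_*-r)\nabla_zU .
$$
The two terms are orthogonal because $\|U\|=1$. Moreover $(c_*-r)\tanh(r/2)\le1$ by the definition of $c_*$. Hence $\|\nabla Y\|\le1$ on this region. The field $Y$ is continuous, and a nonconstant geodesic meets $\{r=0\}\cup\{r=c_*\}$ in at most three points. So $Y$ is $1$-Lipschitz, and $[Y(o)]=c_*$.

*Optimality in the monotone case.* With the same normalization, $\sec\ge-1$. By Proposition 12 with $\delta=1$, the field $Y=\operatorname{grad}\sqrt{1+r^2}$ is monotone and $1$-Lipschitz. Along the ray with direction $v$, we have $[Y]=r/\sqrt{1+r^2}\to1$. ∎

### A.3 Proof of Theorem 4

A complete connected manifold carrying a nonzero parallel gradient field splits off a line [13]. Restricting to the slices $\{y\}\times\Theta'$ then shows that the parallel gradient fields of $\Theta$ are exactly the constant fields of $\mathbb R^k$. Isometries preserve this space of fields, so each isometry is a product of isometries of the two factors. In particular, $\Theta'$ inherits the covering hypothesis.

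The $\Theta'$-component of $\operatorname{grad}V$ is the gradient of the restriction of $V$ to a slice. It therefore suffices to show that $\Lambda(\Theta')<\infty$.

Suppose not. Then there are functions $V_j$ on $\Theta'$ with $1$-Lipschitz gradients, and points $\theta_j$, such that $M_j=\|\operatorname{grad}V_j(\theta_j)\|\to\infty$. After applying isometries and extracting a subsequence, we may assume that $\theta_j$ converges. The function $f_j=(V_j-V_j(\theta_j))/M_j$ has a $1/M_j$-Lipschitz gradient, of norm $1$ at $\theta_j$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a function $f$. Its gradient is nonzero and invariant under parallel transport along geodesics, hence smooth and parallel. So $\Theta'$ splits off a line, a contradiction.

If $k\ge1$, linear functions on $\mathbb R^k$ show that $\Lambda(\Theta)=\infty$. ∎

## Appendix B. Proofs of Section 3

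### B.1 Proof of Theorem 8

Write $G=\Lambda(\Theta)L$, $\Gamma=\Gamma_{n+1}$, $v_k=\operatorname{grad}V(\theta_k)$ and $e_k=e_{\theta_k}(X_{k+1})$. Then $\|v_k\|\le G$, and $\|h\|\le h_\infty$ by Corollary 5. Let $u_k$ be the argument of $\mathrm{Ret}_{\theta_k}$ in (1). Put
$$
s_k=\eta_{k+1}(h_\infty+b_\infty+\xi_k)\ge\|u_k\|,
$$
where $\xi_k=\|e_k\|$ under MD$(p)$ and $\xi_k=W(X_{k+1})$ under MA$(p)$. Define
$$
\Sigma=\sum_{k=0}^n\{\omega(s_k)+\chi(s_k)\wedge\Gamma\}.
$$
We have $\omega(s)\le s^{p\wedge2}$ and $\chi(s)\wedge\Gamma\le s^p\,\Gamma^{(1-p/q)_+}$. For $p<q<\infty$ the latter follows from $x\wedge y\le x^{p/q}y^{1-p/q}$, and the other cases are immediate. Hence
$$
\mathbb E\Sigma\le C\big\{\Gamma_{n+1}^{(p\wedge2)}+\Gamma_{n+1}^{(p)}\,\Gamma^{(1-p/q)_+}\big\}. \tag{3}
$$

*Step 1: a pathwise inequality.* Let $B=c_2+\bar c^2b_\infty^2/(2c_1)$. By A2, A3 and Young's inequality,
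$$
\frac{c_1}2\eta_{k+1}\|h(\theta_k)\|^2\le B\eta_{k+1}-\langle v_k,u_k\rangle+\eta_{k+1}\langle v_k,e_k\rangle. \tag{4}
$$
Call an index $k\le n$ *large* if $\chi(s_k)>\Gamma$. Let $\tau$ be the first large index, with $\tau=n$ if there is none. Since $s_k$ is $\mathcal F_{k+1}$-measurable, $\{k\le\tau\}\in\mathcal F_k$.

If $k$ is not large, Lemma 7 gives
$$
-\langle v_k,u_k\rangle\le V(\theta_k)-V(\theta_{k+1})+C\{\omega(s_k)+\chi(s_k)\wedge\Gamma\}.
$$
If $k$ is large, then $s_k>1$, so $-\langle v_k,u_k\rangle\le Gs_k=G\omega(s_k)$. Among the indices $k\le\tau$, only $\tau$ can be large. Since $V>0$, telescoping gives
$$
-\sum_{k=0}^\tau\langle v_k,u_k\rangle\le V(\theta_0)+C\Sigma .
$$
If $\tau<n$, then $\Sigma\ge\Gamma$, so $\sum_{k=\tau+1}^n\eta_{k+1}\|h(\theta_k)\|^2\le h_\infty^2\Sigma$. Summing (4) up to $\tau$ and adding these remaining terms yields
$$
\frac{c_1}2\sum_{k=0}^n\eta_{k+1}\|h(\theta_k)\|^2\le V(\theta_0)+B\Gamma+C\Sigma+\mathcal N,\qquad
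\mathcal N=\sum_{k=0}^\tau\eta_{k+1}\langle v_k,e_k\rangle. \tag{5}
$$

*Step 2: the noise term.* Under MD$(p)$, $\mathbb E\mathcal N=0$.

Under MA$(p)$ we use the Poisson decomposition of [14, 1], stopped at $\tau$. Let $g_\theta(x)=\langle\operatorname{grad}V(\theta),P_\theta\hat e_\theta(x)\rangle$. The Poisson equation gives $\|P_\theta\hat e_\theta\|\le2W$. Therefore $|g_\theta|\le2GW$, and $\theta\mapsto g_\theta(x)$ is $(G+2L)W(x)$-Lipschitz. By the second part of Lemma 7,
$$
\eta_k|g_{\theta_k}(X_k)-g_{\theta_{k-1}}(X_k)|\le C\eta_kW(X_k)(s_{k-1}\wedge1)\le C\omega(s_{k-1}). \tag{6}
$$
For $k\ge1$, the integrable variable $D_k=\langle v_k,\hat e_{\theta_k}(X_{k+1})\rangle-g_{\theta_k}(X_k)$ satisfies $\mathbb E[D_k\mid\mathcal F_k]=0$. We have
$$
\begin{aligned}
\mathcal N={}&\eta_1\langle v_0,\hat e_{\theta_0}(X_1)\rangle+\sum_{k=1}^\tau\eta_{k+1}D_k+\sum_{k=1}^\tau\eta_k\{g_{\theta_k}(X_k)-g_{\theta_{k-1}}(X_k)\}\\
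&+\sum_{k=1}^\tau(\eta_{k+1}-\eta_k)g_{\theta_k}(X_k)-\eta_{\tau+1}g_{\theta_\tau}(X_{\tau+1}).
\end{aligned}
$$
The first and fourth terms have expectation at most $C\eta_1$, since the stepsizes are nonincreasing. The second has mean zero. The third is at most $C\Sigma$ by (6). The last is at most $2Gs_\tau=2G\omega(s_\tau)$ if $\tau<n$, and at most $2G\eta_1W(X_{n+1})$ if $\tau=n$. Hence $\mathbb E\mathcal N\le C(\eta_1+\mathbb E\Sigma)$.

Take expectations in (5), divide by $c_1\Gamma/2$, and apply (3). ∎

### B.2 Proof of Proposition 9

Let $\phi(s)=s(1+s^2)^{(q-1)/2}$ and $K=2^{(q-1)/2}$. The function $\phi$ is odd and increasing, with $\phi'(0)=1$. It satisfies $s^q\le\phi(s)\le K\max(s,s^q)$ for $s\ge0$. Its second derivative is bounded if $q\le2$, and its third derivative is bounded if $q\le3$. This proves the claims about the retraction. A2 holds with $c_2=0$ by Proposition 12.

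Parametrize the geodesic through $o$ and $\theta_0$ by arclength $t$, with $o$ at $0$ and $\theta_0$ at $1$. For real $x$, take $e_\theta(x)=xU(\theta)$, where $U$ is a unit field equal to $\partial_t$ along this geodesic. The iterates stay on the geodesic and satisfy
$$
t_{k+1}=t_k+\phi\Big(\eta X_{k+1}-\frac{\eta\,t_k}{\sqrt{1+t_k^2}}\Big).
$$
A step with $X_{k+1}=0$ has length at most $K\eta$. Also, $\|h(\theta_k)\|^2\ge1/5$ whenever $|t_k|\ge1/2$. Put $\bar n=n+1$ and $\Gamma=\bar n\eta$. Below, $c>0$ depends only on $p$ and $q$.

*Case $\Gamma\le\bar n^\beta$.* Take $X_k=0$. Then $t_k\ge1/2$ for $k\le1/(2K\eta)$. Thus $\mathbb E\|h(\theta_{I_n})\|^2\ge c\min(1,1/\Gamma)\ge c\,\bar n^{-\beta}$.

*Case $\Gamma>\bar n^\beta$.* Let $D=\Gamma$ if $p<q$, and $D=1$ otherwise, so that $1\le D\le\Gamma$. Put $x_*=2D^{1/q}/\eta$ and $\varepsilon=x_*^{-p}$. Let $X_k$ take each of the values $\pm x_*$ with probability $\varepsilon/2$, and the value $0$ otherwise. Then $\mathbb EX_k=0$ and $\mathbb E|X_k|^p=1$.

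If $X_j$ is nonzero and has the sign of $t_{j-1}$, with $0$ counted as positive, then $|t_j|\ge\phi(D^{1/q})\ge D$. Let $M=\lceil D/(2K\eta)\rceil\le\lceil\bar n/2\rceil$, and fix $k\ge\lceil\bar n/2\rceil$. Consider the event that $X_{k-M+1},\dots,X_k$ are not all zero and that the last nonzero one, $X_j$, has the sign of $t_{j-1}$. Its probability is
$$
\sum_{i=0}^{M-1}\frac\varepsilon2(1-\varepsilon)^i=\frac{1-(1-\varepsilon)^M}2\ge c\min(1,M\varepsilon).
$$
On this event, $|t_k|\ge D-(M-1)K\eta\ge1/2$. At least a third of the indices $0,\dots,n$ satisfy $k\ge\lceil\bar n/2\rceil$. Finally, by the definition of $\beta$,
$$
M\varepsilon\ge c\,\eta^{p-1}D^{1-p/q}=c\,\bar n^{1-p}\,\Gamma^{\,p-1+(1-p/q)_+}\ge c\,\bar n^{-\beta}.
$$
This proves the lower bound. ∎

### B.3 Proof of Theorem 10

If (a) holds, then $\Lambda(\Theta)<\infty$ by Theorem 4. Corollary 5 gives (b). Lemma 6 and Theorem 8 with $p=q=2$ give (c).

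If (a) fails, write $\Theta=\mathbb R^k\times\Theta'$ as in Theorem 4, with $k\ge1$. The functions $V(y,\theta')=1+\|y\|^2/2$ and $h(y,\theta')=(-y,0)$ satisfy A2 with $c_2=0$, and A4 fails. So (b) fails.

The factor $\Theta'$ is homogeneous, so we can choose $\iota>0$ below its injectivity radius. Define
$$
\mathrm{Ret}_{(y,\theta')}(u,u')=\Big(y+u\sqrt{1+\|u\|^2},\ \mathrm{Exp}_{\theta'}\frac{u'}{\sqrt{1+\|u'\|^2/\iota^2}}\Big).
$$
This retraction avoids the cut locus. It commutes with isometries because they preserve the two factors (Appendix A.3). The functions $s\sqrt{1+s^2}$ and $s/\sqrt{1+s^2/\iota^2}$ are odd and have bounded second and third derivatives. Hence R1–R3 hold.

Without noise, the Euclidean component of (1) satisfies
$$
\|y_{j+1}\|\ge(\eta_{j+1}^2\|y_j\|-1)\,\|y_j\| .
$$
Start from $\|y_0\|\ge3/a^2$. Since $\eta_{j+2}^2\ge\eta_{j+1}^2/2$, induction gives $\eta_{j+1}^2\|y_j\|\ge3$ and $\|y_{j+1}\|\ge2\|y_j\|$ for all $j$. Thus $\mathbb E\|h(\theta_{I_n})\|^2\to\infty$, and (c) fails. ∎

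## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 11

We have $h=-\operatorname{grad}f$, so A2 holds with $V=1+f-\min f$ and $c_2=0$. Theorem 4 gives $\Lambda(\Theta)<\infty$, and Lemma 6 gives Q$(1)$ for both recursions.

The noise $e_{[B]}(x)=(\mathrm I-BB^\top)(xx^\top-\mathbf A)B$ is a linear combination of finitely many fixed smooth fields, with the entries of $xx^\top-\mathbf A$ as coefficients. Its norm and its Lipschitz constant are therefore at most $C(1+\|x\|^2)$. In case (a), this gives MD$(p)$.

In case (b), the drift condition gives $\sup_k\mathbb Ew(X_k)<\infty$. By Jensen's inequality, $w^{1/p}$ satisfies a drift condition of the same form. By [15, Theorem 16.0.1], there is $\varrho<1$ such that
$$
|P^k\varphi-\mu(\varphi)|\le C\varrho^kw^{1/p}\qquad\text{whenever }|\varphi|\le w^{1/p}.
$$
Apply this to the coordinates of $e_\theta$ and of $e_{\gamma(1)}-\mathrm T^\gamma_{01}e_{\gamma(0)}$, which have mean zero under $\mu$. It follows that $\hat e_\theta=\sum_{k\ge0}P^ke_\theta$ satisfies MA$(p)$ with $W=Cw^{1/p}$. In both cases, Theorem 8 with $q=1$ gives the rate. ∎

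### C.2 Proof of Proposition 12

Write $\rho_{\mathrm H}(\cdot,x)=\psi(r)$ with $r=\rho(x,\cdot)$. This is a smooth function of $r^2$. Its gradient is $\psi'(r)\operatorname{grad}r$, where $\psi'(r)=r/\sqrt{1+r^2/\delta^2}$ increases to $\delta$.

Away from $x$, the Hessian has radial eigenvalue $\psi''(r)\in(0,1]$. By Hessian comparison, its other eigenvalues lie in $[0,\psi'(r)\kappa\coth(\kappa r)]$. Since $t^2\coth^2t=t^2+t^2/\sinh^2t\le t^2+1$,
$$
\psi'(r)\,\kappa\coth(\kappa r)\le\Big(\frac{1+\kappa^2r^2}{1+r^2/\delta^2}\Big)^{1/2}\le\max(1,\kappa\delta).
$$
These bounds extend to $x$ by continuity. Integrating them along geodesics gives convexity and the Lipschitz constant. ∎
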